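\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A One-Step Proof of Consensus for Randomized Gossip\\
with Unreliable Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consensus criteria of Shi, Johansson and
Johansson for randomized gossip among $n\geq3$ nodes, where the two messages
of the $k$th meeting arrive with probabilities $P_k^+$ and $P_k^-$. Suppose
that the underlying digraph and its converse both have a root, or that the
digraph is weakly connected and $P_k^+=P_k^-$ for all $k$. Then consensus is
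reached almost surely from every initial state if and only if
$\sum_k(P_k^++P_k^-)=\infty$. The $\epsilon$-computation time is of order
$\log\epsilon^{-1}$, uniformly in the initial time, if and only if the sums
over all windows of some fixed length are bounded away from zero. The proof
rests on an explicit function of the state whose expectation contracts in a
single step. It uses no matrix products, ergodicity coefficients or random
success times, and it allows any dependence between the two messages of a
meeting.
\end{abstract}

\section{Introduction}

In a gossip algorithm, the nodes of a network meet in random pairs and average
their values. When messages can be lost, a meeting may update both nodes, one
of them, or neither. Shi, Johansson and Johansson \cite{sjj} determined how much
successful communication such an algorithm needs when the success probabilities
vary with time. Their main result is a pair of necessary and sufficient
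conditions, one for almost sure (a.s.) consensus and one for logarithmic
computation time. They proved it when the two messages of a meeting succeed or
fail together and the graph is weakly connected \cite[Theorems 1, 2]{sjj}, and
when the messages are independent and both the graph and its converse have a
root \cite[Theorems 4, 5]{sjj}.

The first case follows from the argument of Boyd et al.\ \cite{boyd}: the
variance of the states contracts in expectation at every step. The second case
is the difficult one, because a one-sided update can increase the variance and
the prevailing direction of communication can change at any time. The proof in
\cite{sjj} passes to the random times at which a message arrives and groups
them into blocks that can cover the graph or its converse. It then groups the
blocks into products that are scrambling with positive probability, and applies
Hajnal's inequality.

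The related analyses that we know either work over several steps or assume some
balance. In \cite{saj}, a similar threshold was obtained for arc-independent
random graphs by a matrix argument over blocks. In \cite{sjj2}, asymmetric
gossip was studied by following the states through $n-1$ consecutive meetings.
Touri and Nedi\'c \cite{tn} used time-varying Lyapunov functions to treat
chains that are balanced in expectation. Their theorem gives the sufficient
condition for a.s.\ consensus when the two success probabilities are equal, but
it does not cover, for example, one-way communication along a directed path.
There are also known obstacles to one-step arguments for deterministic
averaging: a common quadratic Lyapunov function need not exist \cite{ot}, and
for $n\geq3$ no submultiplicative consensus seminorm makes every stochastic
matrix with positive diagonal and rooted graph a contraction \cite{om}.

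This paper shows that the difficult case nevertheless has a one-step proof. We
subtract from the spread $\max_i x_i-\min_i x_i$ a bonus that is large when few
nodes lie near the two extreme values. No update can do worse than forfeit the
bonus, while every rooted graph has an arc along which an update earns a large
multiple of it. One conditional expectation then gives both a.s.\ convergence
and its rate, in both cases at once. The resulting bound on the computation
time implies that of \cite[Theorem 5]{sjj}.

Two ingredients come from earlier work. The idea that a rooted graph draws the
nodes away from the extreme values one at a time is standard in multi-step
proofs. The closest version that we know is Moreau's \cite[Section 4.1]{mor};
a related count for changing roots appears in \cite{cfn}. Weights that are
geometric in the rank of a node were used by Hendrickx and Tsitsiklis \cite{ht}
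for cut-balanced systems. Our contribution is to combine these ideas in one
function of the current state, which removes the need to follow trajectories.

Section 2 fixes the graph terminology and Section 3 describes the model.
Section 4 states the main theorem and contains its entire proof. Section 5
gives short proofs of the supplementary results of \cite{sjj}, on the spectral
rate and on preservation of the average. Section 6 concludes.

\section{Preliminaries}

All digraphs have node set $\mathcal{V}=\{1,\dots,n\}$ and no self-loops. The
arc $(j,i)$ goes from $j$ to $i$. It \emph{enters} a set $U$ if $j\notin U$ and
$i\in U$. A \emph{root} is a node from which every other node can be reached by
a directed path. A digraph with a root is called \emph{rooted}, or
quasi-strongly connected. Reversing all arcs of $\GG$ gives its \emph{converse}
$\GG^T$, and $\GG$ is \emph{weakly connected} if $\GG\cup\GG^T$ is rooted.

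We need only one fact about digraphs: \emph{given two disjoint nonempty sets of
nodes in a rooted digraph, some arc enters one of them.} Indeed, a root lies
outside one of the sets, and a path from the root to that set must enter it.

\section{Problem Definition}

We recall the model of \cite{sjj} and keep the labels of its assumptions.

\subsection{Node Pair Selection Process}

Let $n\geq3$, and let $A=[a_{ij}]$ be a nonnegative $n\times n$ matrix with row
sums one. At each time $k=0,1,\dots$, one ordered pair of nodes is selected,
the pair $(i,j)$ having probability $a_{ij}/n$. The \emph{underlying graph}
$\GG_0$ contains the arc $(j,i)$, $j\neq i$, exactly when $a_{ij}>0$. We write
$a_\ast$ for the smallest positive off-diagonal entry of $A$.

\subsection{Node Communication Process}

At time $k$ there are two events $\mathbb{E}_k^+$ and $\mathbb{E}_k^-$, with
deterministic probabilities $P_k^+$ and $P_k^-$. If $(i,j)$ is the selected
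pair, then $i$ receives the value of $j$ on $\mathbb{E}_k^+$, and $j$ receives
the value of $i$ on $\mathbb{E}_k^-$. The selections and the pairs of events
$(\mathbb{E}_k^+,\mathbb{E}_k^-)$, $k\geq0$, are mutually independent. The two
events at a given time may depend on each other. Put
\[
s_k=P_k^++P_k^-,\qquad S(m,k)=\sum_{t=m}^{k-1}s_t .
\]
Each of the following assumptions is in force only where it is named.

\medskip
\noindent{\bf A1.} \emph{(Weak Connectivity)} $\GG_0$ is weakly connected.

\noindent{\bf A2.} \emph{(Perfectly Dependent Communication)}
$\mathbb{E}_k^+=\mathbb{E}_k^-$ a.s., for every $k$.

\noindent{\bf A3.} \emph{(Independent Communication)} $\mathbb{E}_k^+$ is
independent of $\mathbb{E}_k^-$, for every $k$.

\noindent{\bf A4.} \emph{(Double Connectivity)} $\GG_0$ and $\GG_0^T$ are both
rooted.

\subsection{Problem}

The algorithm starts at a time $k_0\geq0$ from a state $x(k_0)=x^0\in\R^n$. If
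node $i$ receives the value of node $j$ at time $k$, then
$x_i(k+1)=\frac12\big(x_i(k)+x_j(k)\big)$, and we say that \emph{$i$ averages
with $j$}. A node that receives nothing keeps its value. For $i\neq j$,
\begin{equation}\label{q}
\PP(i\text{ averages with }j\text{ at time }k)
=\frac{a_{ij}P_k^++a_{ji}P_k^-}{n}.
\end{equation}
For $x\in\R^n$, let $h(x)=\min_ix_i$, $H(x)=\max_ix_i$ and
$\HH(x)=H(x)-h(x)$. We abbreviate $\HH(x(k))$ to $\HH(k)$. The intervals
$[h(x(k)),H(x(k))]$ are nested, so $\HH(k)$ is nonincreasing. If it tends to
zero, all states converge to a common limit $\xi$.

\begin{defn}
(i) Global a.s.\ consensus is achieved if $\HH(k)\to0$ a.s.\ for every
$x^0\in\R^n$.

(ii) For $0<\epsilon<1$, the $\epsilon$-computation time is
\[
T_{\rm com}(\epsilon)=\sup_{k_0\geq0,\ \HH(x^0)>0}\ \inf\Big\{k-k_0:\ k\geq k_0,\
\PP\big(\HH(k)\geq\epsilon\HH(k_0)\big)\leq\epsilon\Big\}.
\]
Global a.s.\ $\epsilon$-consensus is achieved if
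$0<\limsup_{\epsilon\to0}T_{\rm com}(\epsilon)/\log\epsilon^{-1}<\infty$.
\end{defn}

The supremum includes the initial time, as it does in the necessity proof of
\cite[Section 4.2]{sjj}.

\section{Convergence under Arbitrarily Dependent Communication}

The main result needs neither A2 nor A3.

\begin{thm}\label{main}
Suppose that A4 (Double Connectivity) holds, or that A1 (Weak Connectivity)
holds and $P_k^+=P_k^-$ for all $k$.
\begin{itemize}
\item[(i)] For any initial time $k_0$, global a.s.\ consensus is achieved if
and only if $\sum_{k=0}^\infty s_k=\infty$.
\item[(ii)] Global a.s.\ $\epsilon$-consensus is achieved if and only if there
are $p_\ast>0$ and an integer $T_\ast\geq1$ with $S(m,m+T_\ast)\geq p_\ast$ for
all $m\geq0$. In that case
\begin{equation}\label{time}
T_{\rm com}(\epsilon)\leq\frac{4T_\ast}{p_\ast}
\Big(\frac{8n}{a_\ast}\Big)^{n}\log\epsilon^{-1}+O(1).
\end{equation}
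\end{itemize}
\end{thm}

The first alternative contains Theorems 4 and 5 of \cite{sjj}; the constants
are compared in Remark~\ref{const}. Since A2 forces $P_k^+=P_k^-$, the second
alternative contains the criteria in Theorems 1 and 2 of \cite{sjj}.

\subsection{Key Lemmas}

Set $\eta=a_\ast/(8n)$. For $x\in\R^n$ and $0\leq d\leq\HH(x)/2$, let $N(x,d)$
be the number of nodes whose values lie outside $[h(x)+d,\,H(x)-d]$. Define the
bonus and the Lyapunov function by
\[
B(x)=\max_{0\leq d\leq\HH(x)/2}d\,\eta^{N(x,d)},\qquad \Phi(x)=\HH(x)-B(x).
\]
The maximum is attained because $N(x,\cdot)$ is a nondecreasing left-continuous
step function. Since $\eta^n\leq\eta^{N(x,d)}\leq1$, we have
\begin{equation}\label{size}
B(x)\geq\tfrac12\eta^n\HH(x),\qquad \tfrac12\HH(x)\leq\Phi(x)\leq\HH(x).
\end{equation}

The first lemma is deterministic. A suitable update removes one node from the
margins of width $d$, at the price of halving that width.

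\begin{lem}\label{arc}
Let $\GG$ be a rooted digraph and let $\HH(x)>0$. Then $\GG$ has an arc $(j,i)$
such that every step $x\mapsto x'$ in which $i$ averages with $j$, whether or
not $j$ also averages with $i$, satisfies
\[
\Phi(x')\leq\HH(x)-\frac{B(x)}{2\eta}.
\]
\end{lem}

\noindent{\it Proof.} Write $h=h(x)$, $H=H(x)$ and $B(x)=d\eta^N$, where $d>0$
and $N=N(x,d)$. The sets $\{u:x_u<h+d\}$ and $\{u:x_u>H-d\}$ are disjoint and
nonempty, so some arc $(j,i)$ enters one of them. Replacing $x$ by $-x$ if
necessary, we may assume that $x_i<h+d\leq x_j$.

Let $J=[h+d/2,\,H-d/2]$. The midpoint of a point of $[h+d,H-d]$ and a point of
$[h,H]$ lies in $J$. Hence the $n-N$ nodes with values in $[h+d,H-d]$ have
values in $J$ after the step. So does node $i$, because $x_i\in[h,H-d]$ and
$x_j\in[h+d,H]$. Thus at most $N-1$ coordinates of $x'$ lie outside $J$.

Let $\Delta=\HH(x)-\HH(x')\geq0$ and $d'=d/2-\Delta$. Each extreme value moves
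inward by at most $\Delta$, so $[h(x')+d',\,H(x')-d']\supseteq J$. If
$d'\geq0$, it follows that $d'\leq\HH(x')/2$ and $N(x',d')\leq N-1$, whence
$B(x')\geq d'\eta^{N-1}$. The last inequality is trivial if $d'<0$. Therefore
\[
\Phi(x')\leq\HH(x)-\Delta-\Big(\frac d2-\Delta\Big)\eta^{N-1}
\leq\HH(x)-\frac d2\,\eta^{N-1}=\HH(x)-\frac{B(x)}{2\eta}.
\tag*{$\square$}
\]

\begin{lem}\label{upper}
Under the hypothesis of Theorem \ref{main}, for all $x^0$ and all $k\geq k_0$,
\[
\EE\,\HH(k)\leq2\,\HH(k_0)\exp\big(-\tfrac12\eta^nS(k_0,k)\big).
\]
\end{lem}

\noindent{\it Proof.} Fix $k$. Under A4, let $\GG=\GG_0$ if $P_k^+\geq P_k^-$,
and $\GG=\GG_0^T$ otherwise. Under the other alternative, let
$\GG=\GG_0\cup\GG_0^T$. In each case $\GG$ is rooted. By \eqref{q}, for every
arc $(j,i)$ of $\GG$, node $i$ averages with $j$ at time $k$ with probability
at least $a_\ast s_k/(2n)=4\eta s_k$.

Condition on $x(k)=x$ with $\HH(x)>0$, and take the arc $(j,i)$ of Lemma
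\ref{arc}. If no message arrives, the state does not change. In all cases
$\Phi(x(k+1))\leq\HH(k+1)\leq\HH(x)=\Phi(x)+B(x)$. Together with Lemma
\ref{arc}, this gives
\[
\Phi(x(k+1))\leq\Phi(x)+B(x)\,\mathbf{1}_{\mathbb{E}_k^+\cup\,\mathbb{E}_k^-}
-\frac{B(x)}{2\eta}\,\mathbf{1}_{\{i\text{ averages with }j\}}.
\]
The first event has probability at most $s_k$, and the second has probability
at least $4\eta s_k$. By \eqref{size},
\begin{equation}\label{drift}
\EE\big(\Phi(x(k+1))\,\big|\,x(k)=x\big)\leq\Phi(x)-s_kB(x)
\leq\big(1-\tfrac12\eta^ns_k\big)\Phi(x).
\end{equation}
This also holds when $\HH(x)=0$. The lemma follows by iterating and using
$1-t\leq e^{-t}$ and \eqref{size}. \hfill$\square$

\medskip
Both necessity statements come from a lower bound of the same form.

\begin{lem}\label{lower}
There is a state $x^0$ with $\HH(x^0)=1$ such that
$\PP(\HH(k)=1)\geq3^{-S(k_0,k)}$ for all $k\geq k_0\geq0$.
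\end{lem}

\noindent{\it Proof.} A pair contains at most two nodes, so some node $\ell$
belongs to the selected pair with probability at most $2/n\leq2/3$. Let $x^0$
be $1$ at $\ell$ and $0$ elsewhere. This state persists until a message arrives
in a meeting that involves $\ell$. Put
$z_t=\PP(\mathbb{E}_t^+\cup\mathbb{E}_t^-)\leq\min\{1,s_t\}$. By convexity,
$3^{-z}\leq1-\frac23z$ on $[0,1]$. Hence
\[
\PP\big(x(k)=x^0\big)\geq\prod_{t=k_0}^{k-1}\big(1-\tfrac23z_t\big)
\geq3^{-S(k_0,k)}.
\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{main}}

(Necessity.) If $\sum_ks_k<\infty$, then by Lemma \ref{lower} the decreasing
events $\{\HH(k)=1\}$ have an intersection of positive probability. So global
a.s.\ consensus fails.

Next suppose that $T=T_{\rm com}(\epsilon)$ is finite for some
$\epsilon\in(0,1)$. Lemma \ref{lower} with $k_0=m$ gives
$3^{-S(m,m+T)}\leq\epsilon$, that is,
\begin{equation}\label{window}
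S(m,m+T)\geq\log_3\epsilon^{-1}>0\qquad\text{for all }m\geq0.
\end{equation}
This is the condition in (ii).

\medskip
\noindent(Sufficiency.) If $\sum_ks_k=\infty$, then $\EE\,\HH(k)\to0$ by Lemma
\ref{upper}. Since $\HH(k)$ is nonnegative and nonincreasing, it tends to zero
a.s.

Under the condition in (ii), Lemma \ref{upper} and Markov's inequality give
\[
\PP\big(\HH(k_0+rT_\ast)\geq\epsilon\HH(k_0)\big)
\leq2\epsilon^{-1}\exp\big(-\tfrac12\eta^np_\ast r\big),\qquad r=0,1,\dots
\]
The right side is at most $\epsilon$ once
$r\geq2\log(2\epsilon^{-2})/(\eta^np_\ast)$, which proves \eqref{time}.
Finally, \eqref{window} and $s_k\leq2$ give
$T_{\rm com}(\epsilon)\geq\frac12\log_3\epsilon^{-1}$, so the upper limit in
Definition 1 is also positive. \hfill$\square$

\begin{remark}\label{const}
The bound in \cite[Theorem 5]{sjj} is \eqref{time} with $\eta^{-n}$ replaced by
$\theta_0/\log\frac1{1-q}$. Here $q=(2\eta)^{\theta_0}$ and
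$\theta_0=(2d_\ast-1)(2E_\ast-1)$, where $E_\ast$ is the number of arcs of
$\GG_0$ and $d_\ast$ is its largest finite distance. Under A4 we have
$\theta_0\geq2n-1$. For $d_\ast\geq2$ this follows from $E_\ast\geq n-1$. For
$d_\ast=1$, some node has $n-1$ outgoing arcs and some node has $n-1\geq2$
incoming arcs, so $E_\ast\geq n$. As $\eta\leq1/24$,
\[
\log\tfrac1{1-q}\leq2q\leq2(2\eta)^{2n-1}=4(4\eta)^{n-1}\eta^n\leq\eta^n .
\]
Thus \eqref{time} implies the bound of \cite{sjj}.
\end{remark}

\begin{remark}
As observed in \cite[Proposition 1]{sjj}, A4 cannot be weakened if the success
probabilities are unrestricted. If $\GG_0$ has no root, it has two strong
components that no arc enters. With $P_k^+\equiv1$ and $P_k^-\equiv0$, the
initial values $0$ on one component and $1$ on the other never change. If
$\GG_0^T$ has no root, exchange $P_k^+$ and $P_k^-$.
\end{remark}

\section{Perfectly Dependent and Independent Communication}

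For completeness we prove the remaining assertions of \cite{sjj}. The first is
the spectral estimate in \cite[Theorem 2]{sjj}. Let $D$ be the diagonal matrix
with entries $\sum_j(a_{ij}+a_{ji})$, and let $\lambda_2^\ast$ be the second
smallest eigenvalue of $D-A-A^T$. Put $x_{\rm ave}=\frac1n\sum_ix_i^0$.

\begin{thm}\label{spectral}
Suppose that A1 and A2 hold, and write $P_k=P_k^+=P_k^-$. If
$\sum_{k=m}^{m+T_\ast-1}P_k\geq p_\ast>0$ for all $m\geq0$, then
\[
T_{\rm com}(\epsilon)\leq\frac{3\log\epsilon^{-1}}{\log\rho^{-1}}+O(1),
\qquad\rho=1-\frac{\lambda_2^\ast p_\ast}{2nT_\ast}.
\]
\end{thm}

The next statement contains Theorems 3, 6 and 7 of \cite{sjj}, the last of
which assumes that $n$ is odd.

\begin{thm}\label{average}
Fix any initial time $k_0$.
\begin{itemize}
\item[(i)] Under A2, a.s.\ $\sum_ix_i(k)=nx_{\rm ave}$ for all $k\geq k_0$, and
so $\xi=x_{\rm ave}$ whenever $\xi$ exists.
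\item[(ii)] If $P_k^+=P_k^-$ for all $k$ and $\xi$ exists a.s., then
$\EE\,\xi=x_{\rm ave}$.
\item[(iii)] Suppose that A3 holds, that $n$ is not a power of two, and that
$P_k^+,P_k^-\leq1-\delta$ for some $\delta>0$ and all $k$. Then for almost
every $x^0$, the event
\[
F=\Big\{\xi\text{ exists, and }\textstyle\sum_ix_i(k)=nx_{\rm ave}
\text{ for all }k\geq k_0\Big\}
\]
has probability zero.
\end{itemize}
\end{thm}

The proof of Theorem \ref{spectral} is the variance argument of
\cite{boyd,sjj}. Parts (i) and (ii) of Theorem \ref{average} are proved as in
\cite{sjj}. The arithmetic obstruction to finite-time averaging used in part
(iii) is from \cite{sjj,finite}.

\subsection{Proof of Theorem \ref{spectral}}

Let $L(k)=\sum_i(x_i(k)-x_{\rm ave})^2$. A two-sided update of $i$ and $j$
preserves the sum of the states and lowers $L$ by $(x_i-x_j)^2/2$. Since
$\sum_{i,j}a_{ij}(x_i-x_j)^2=x^T(D-A-A^T)x$, we get
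\[
\EE\,L(k+1)\leq\Big(1-\frac{\lambda_2^\ast P_k}{2n}\Big)\EE\,L(k).
\]
Here $\lambda_2^\ast>0$ by A1. The factors are positive because the trace of
$D-A-A^T$ is at most $2n$, so that $\lambda_2^\ast\leq2n/(n-1)$. By the
arithmetic--geometric mean inequality, any $T_\ast$ consecutive factors have
product at most $\rho^{T_\ast}$. As $\HH(k)^2/2\leq L(k)\leq n\HH(k)^2$,
Markov's inequality gives
\[
\PP\big(\HH(k_0+rT_\ast)\geq\epsilon\HH(k_0)\big)
\leq2n\epsilon^{-2}\rho^{rT_\ast}.
\]
This is at most $\epsilon$ once
$rT_\ast\log\rho^{-1}\geq3\log\epsilon^{-1}+\log2n$. \hfill$\square$

\subsection{Proof of Theorem \ref{average}}

(i) Two-sided updates preserve the sum.

(ii) The probability \eqref{q} is symmetric in $i$ and $j$, so the expected sum
is constant. The claim follows by bounded convergence.

(iii) For almost every $x^0$, the coordinates are linearly independent over the
rationals. Fix such an $x^0$. Call a state $x$ \emph{frozen} if $x_i=x_j$ for
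every arc $(j,i)$ of $\GG_0$. A frozen state never changes, so on $F$ it would
have all coordinates equal to $x_{\rm ave}$. This is impossible, since $x_1(k)$
is a combination of the $x_i^0$ with dyadic rational coefficients and $1/n$ is
not dyadic. Hence on $F$ no $x(k)$ is frozen.

In particular, on $F$ we have $0<\HH(k)\to0$, so infinitely many messages
arrive. If $\sum_ks_k<\infty$, the Borel--Cantelli lemma gives $\PP(F)=0$.

Now let $\sum_ks_k=\infty$. Let $F_k$ be the event that $x(k_0),\dots,x(k)$ have
the same sum and that none of them is frozen. Given a history in $F_k$, choose
an arc $(j,i)$ with $x_i(k)\neq x_j(k)$. The sum changes if $(i,j)$ is selected
and exactly one message arrives. By A3, this has probability at least
\[
\frac{a_\ast}{n}\big(P_k^+(1-P_k^-)+P_k^-(1-P_k^+)\big)
\geq\frac{\delta a_\ast}{n}\,s_k .
\]
Therefore $\PP(F)\leq\PP(F_k)\leq\exp\big(-\delta a_\ast S(k_0,k)/n\big)\to0$.
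\hfill$\square$

\section{Conclusions}

Under double connectivity, or under weak connectivity with equal success
probabilities, Lemmas \ref{upper} and \ref{lower} give, for $n\geq3$,
\[
3^{-S(k_0,k)}\ \leq\ \sup_{\HH(x^0)=1}\EE\,\HH(k)\ \leq\
2\exp\Big(-\frac12\Big(\frac{a_\ast}{8n}\Big)^nS(k_0,k)\Big).
\]
The upper bound comes from the one-step inequality \eqref{drift}, and the lower
bound from watching a single node. The consensus criteria of \cite{sjj} follow
directly from these two lemmas. Dependence between the two messages of a
meeting plays no part in the criteria, although it does affect whether the
average is preserved.

\end{document}
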